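# Signed Weights Match All-to-All Communication with $n\log_2 n$ Links in Distributed Approximate Newton Algorithms with Uniform Hessian Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed approximate Newton algorithm of Anderson, Chang and Martínez applies one symmetric Laplacian $L$ on both sides of the Hessian. When all $n$ agents share the same Hessian bounds, its weight design problem asks that $L^2$ be within some $\varepsilon$ of the projection onto zero-sum vectors. This paper studies how many links are required when the graph can be chosen. Under the original constraint $L\succeq0$, the answer is $\Theta(\min\{n^2,n/\varepsilon^2\})$. We show that the algorithm does not need this constraint. Without it, $\varepsilon=0$ is attained with at most $n\log_2 n$ links, and we prove a lower bound that matches the leading constant. For every $n$ and $\varepsilon\in(0,1)$, we also construct designs with $n\,\varepsilon^{-1/2}2^{O(\sqrt{\log(2/\varepsilon)})}$ links. Finally, for small $\varepsilon$ and sufficiently large $n$, we show that $n\log^{2-o(1)}(1/\varepsilon)$ links are necessary.

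## 1 Introduction

*Motivation.* In distributed resource allocation, the communication network limits how fast agents can approach the optimum. Anderson, Chang and Martínez [1,2] address this by designing the edge weights of their distributed approximate Newton algorithm (DANA). Their design problem $\mathcal P3$ admits only nonnegative weights. They also give a lower bound $\mathcal P5$, which they do not expect to be realized by a one-hop matrix.

A gradient method uses its weight matrix once per step, so a negative eigenvalue makes it unstable. DANA uses $L$ twice, and the signs of the eigenvalues of $L$ play no role in its stability. We ask how much this freedom is worth, measured in communication links.

*Literature Review.* Weight design for averaging and resource allocation was developed by Xiao and Boyd [16,17]; see [18] for recent work on Laplacian condition numbers. Individual weights may be negative in [16,17], but a convergent symmetric design remains positive semidefinite. In that class, a good design is a spectral approximation of the complete graph. Such approximations exist with $O(n/\varepsilon^2)$ links [3], and this order is optimal; sharper lower bounds for nonnegative weights are in [14]. Finite-time consensus [8] obtains exact averages on sparse graphs by changing the matrix between rounds, which DANA does not do.

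The closest result to our exact design is due to Cheon and Shader [4]. They show that an orthogonal matrix with a full row needs about $n\log_2 n$ nonzero entries, as in the Haar basis. Their matrices need not be symmetric, whereas ours must be symmetric and annihilate the all-ones vector.

Our first lower bound adapts the subcube counting of Katona and Szemerédi [9], together with its refinement for oriented graphs of diameter two [7,11]. Our approximate design uses the matrix groups of Ershov and Jaikin-Zapirain [6], from which Kaufman and Oppenheim built high-dimensional expanders [10]. Our second lower bound uses the approximate inclusion–exclusion of Linial and Nisan [12].

*Statement of Contributions.* We consider DANA without box constraints, with Hessian bounds common to all agents, and with the graph chosen by the designer. We bound the least number of links for which $L^2$ is within $\varepsilon$ of the zero-sum projection.

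| Tolerance | $L\succeq0$ | Signed $L$ (this paper) |
|---|---|---|
| $0\le\varepsilon\le1/n$ | $n(n-1)/2$ | $n\log_2n-O(n\log\log n)$ |
| $\varepsilon=n^{-a}$, fixed $a>0$ | $\Theta(n^{1+\min\{2a,1\}})$ | $\Theta(n\log n)$ |
| $\varepsilon\to0$, $\ln n\ge\ln^3(1/\varepsilon)$ | $\Theta(n/\varepsilon^2)$ | between $n\log^{2-o(1)}(1/\varepsilon)$ and $n\,\varepsilon^{-1/2-o(1)}$ |

The first two rows are tight. In the third, we reduce the exponent of $1/\varepsilon$ from $2$ to $1/2$, but we do not determine the true order.

*Organization.* Section 2 collects notation and two lemmas, and Section 3 formulates the problem. Sections 4 and 5 give the exact and approximate designs. Section 6 proves the lower bounds. Section 7 discusses the scope of the results, and Section 8 concludes.

## 2 Preliminaries

We first fix our conventions and record two ways of building sparse matrices.

### 2.1 Notation

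We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of a set $S$, and $[D]=\{1,\dots,D\}$. In dimension $n$, let $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. In the proofs, constants hidden by $O(\cdot)$ are absolute.

### 2.2 Graph Theory

A *link* of a symmetric matrix $L$ is a pair $\{i,j\}$ with $i\ne j$ and $L_{ij}\neq0$. The links form the communication graph. A *signed Laplacian* is a real symmetric matrix with $L\mathbf 1=0$. Its edge weights $-L_{ij}$ may have either sign.

**Lemma 1** ***(Assembly of Clusters).*** *Partition the agents into clusters of sizes $k_1,\dots,k_M$, and let $v=(\sqrt{k_j})_{j}$. Let $X\in\mathbb R^{M\times M}$ and $W_j\in\mathbb R^{k_j\times k_j}$ be symmetric, with $W_j\mathbf 1=X_{jj}\mathbf 1$. Let $W$ have diagonal blocks $W_j$ and off-diagonal blocks $X_{ij}\mathbf 1\mathbf 1^\top/\sqrt{k_ik_j}$. Then the spectrum of $W$ consists of that of $X$ together with those of the $W_j$ on $\mathbf 1^\perp$. If $Xv=tv$, then $W\mathbf 1=t\mathbf 1$.*

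*Proof.* The normalized cluster indicators span an invariant subspace on which $W$ has matrix $X$. In this basis, $\mathbf 1$ has coordinates $v$. On zero-sum vectors supported in cluster $j$, the matrix $W$ acts as $W_j$. These subspaces together span the whole space. ∎

### 2.3 Haar Bases

The *averaging operator* of a partition is the orthogonal projection onto the vectors that are constant on each cell.

**Lemma 2** ***(Nested Partitions).*** *Let $P'$ and $P$ be the averaging operators of two partitions, where the first refines the second and all cells have at most $K$ elements. Then $P'-P=B^\top B$ for a matrix $B$ with $B\mathbf 1=0$, at most $K$ nonzeros per row, and at most $\lceil\log_2K\rceil$ nonzeros per column.*

*Proof.* In each coarse cell, split the fine cells into two groups whose numbers differ by at most one, and repeat within each group. For each split, take a zero-sum unit vector that is constant on each of the two groups and vanishes elsewhere. These vectors form an orthonormal basis of the range of $P'-P$. Use them as the rows of $B$. Each element takes part in at most $\lceil\log_2K\rceil$ splits. ∎

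## 3 Problem Statement

In this section, we recall the setting of [2] and reduce its design problem to a question about $L^2$. A group of $n\ge2$ agents solves

$$\mathcal Q1:\qquad \min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad \mathbf 1^\top x=\mathbf 1^\top x^0 .$$

**Assumption 1** ***(Uniform Hessian Bounds).*** *Each $f_i$ is twice continuously differentiable with $0<\delta\le f_i''\le\Delta$, and the design uses only $\delta$ and $\Delta$.*

This is the situation of [2, Remark 2]. DANA substitutes $x=x^0+Lz$. With unit step size and one term of its Taylor expansion, the iteration is

$$z^+=z-L\nabla f(x^0+Lz).\tag{1}$$

Under Assumption 1, problem $\mathcal P3$ of [2] without its sign and semidefiniteness constraints reads

$$\mathcal Q2:\qquad\min_{\theta,L}\ \theta\quad\text{s.t.}\quad(1-\theta)\Pi\preceq\delta L^2,\qquad\Delta L^2\preceq(1+\theta)\Pi,$$

where $L$ ranges over the signed Laplacians of the communication graph.

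**Definition 1** ***(Designs).*** For $\varepsilon\in[0,1)$, an *$\varepsilon$-design* is a signed Laplacian with $\|L^2-\Pi\|\le\varepsilon$. Let $m_\pm(n,\varepsilon)$ be the least number of links of an $n\times n$ $\varepsilon$-design. Let $m_+(n,\varepsilon)$ be the same minimum under $L\succeq0$.

**Lemma 3** ***(Convergence with Signed Weights).*** *Let Assumption 1 hold. If $(\theta,L)$ is feasible for $\mathcal Q2$ and $\theta<1$, then (1) converges to an optimizer with contraction factor $\theta$. Moreover, define $\theta(\varepsilon)$ by*

$$\frac{1+\theta(\varepsilon)}{1-\theta(\varepsilon)}=\frac\Delta\delta\cdot\frac{1+\varepsilon}{1-\varepsilon}.$$

*The value $\theta(\varepsilon)$ is feasible on a graph if and only if that graph supports an $\varepsilon$-design. No graph admits a value below $\theta(0)$.*

*Proof.* Feasibility with $\theta<1$ makes the range of $L$ equal to $\mathbf 1^\perp$. Hence there is an optimizer $z^\star$ with $z-z^\star\perp\mathbf 1$, and (1) preserves this relation. By the mean value theorem,

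$$z^+-z^\star=(I-L\bar HL)(z-z^\star)$$

for a diagonal $\bar H$ with $\delta I\preceq\bar H\preceq\Delta I$. The matrix $I-L\bar HL$ has norm at most $\theta$ on $\mathbf 1^\perp$.

A multiple of $L$ is feasible with value $\theta<1$ exactly when the condition number of $L^2$ on $\mathbf 1^\perp$ is at most $\frac\delta\Delta\frac{1+\theta}{1-\theta}$. A multiple of $L$ is an $\varepsilon$-design exactly when that number is at most $\frac{1+\varepsilon}{1-\varepsilon}$. The remaining claims follow. ∎

Thus a $0$-design attains the optimal value of the complete graph. If $\delta=\Delta$, it solves $\mathcal Q1$ in one iteration after scaling. The following standard estimate is our benchmark.

**Lemma 4** ***(Semidefinite Designs).*** *In a positive semidefinite $\varepsilon$-design, every agent has degree at least $(\varepsilon^2+1/n)^{-1}-1$.*

*Proof.* Taking square roots of eigenvalues gives $\|L-\Pi\|\le\varepsilon$. Each row of $I-L$ is therefore $\mathbf 1^\top/n$ plus a zero-sum vector of norm at most $\varepsilon$. It sums to one and has squared norm at most $\varepsilon^2+1/n$. By the Cauchy–Schwarz inequality, it has at least $(\varepsilon^2+1/n)^{-1}$ nonzeros. ∎

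Together with connectivity and [3], this gives $m_+(n,\varepsilon)=\Theta(\min\{n^2,n/\varepsilon^2\})$. For $\varepsilon\le1/n$, it forces the complete graph.

## 4 Exact Weight Design

In this section, we construct sparse $0$-designs. The smallest example with a missing link is the three-agent path:

$$L=\frac1{\sqrt3}\begin{bmatrix}1&-1&0\\-1&0&1\\0&1&-1\end{bmatrix},\qquad L^2=\Pi .$$

We extend it recursively by placing one agent between two clusters. For the recursion to close, the eigenvalue on $\mathbf 1$ must be a free parameter.

**Theorem 1** ***(Exact Design).*** *For every $k\ge1$ and $t\in[-1,1]$, there is a symmetric $k\times k$ matrix $W(k,t)$ with at most $k\log_2k$ links such that $W(k,t)\mathbf 1=t\mathbf 1$ and all eigenvalues on $\mathbf 1^\perp$ are $\pm1$. In particular,*

$$m_\pm(n,0)\le n\log_2n .$$

*Proof.* For $k\le2$, take $\Pi+tJ$. For $k\ge3$, let $a=\lfloor(k-1)/2\rfloor$, $b=\lceil(k-1)/2\rceil$, and $v=(\sqrt a,1,\sqrt b)^\top/\sqrt k$. For a unit vector $u\perp v$, the matrix

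$$X=(1+t)vv^\top+2uu^\top-I_3$$

satisfies $Xv=tv$, and its other eigenvalues are $1$ and $-1$. Its corner entry is

$$X_{13}=(1+t)v_1v_3+2u_1u_3 .$$

This is nonnegative for $u$ parallel to $(v_2,-v_1,0)$. For $u$ parallel to $(v_3,0,-v_1)$, it equals $v_1v_3\bigl(1+t-2/(v_1^2+v_3^2)\bigr)<0$. By continuity, some $u$ gives $X_{13}=0$.

Since $\|X\|\le1$, the entries $X_{11}$ and $X_{33}$ lie in $[-1,1]$. Apply Lemma 1 with cluster sizes $a,1,b$ and blocks $W(a,X_{11})$, $X_{22}$, $W(b,X_{33})$. The result has the required spectrum and no links between the two outer clusters. As $a,b\le k/2$, its number of links is at most

$$k-1+a\log_2a+b\log_2b\le(k-1)\log_2k.\qquad∎$$

Each step of the recursion requires solving one quadratic equation.

**Remark 1** ***(Attaining the Two-Hop Bound).*** Let $\delta=\Delta$ and let $n$ be odd. On the graph of $W(n,0)$, the lower bound $\mathcal P5$ of [2] is zero, and Theorem 1 attains it with a one-hop matrix.

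Semidefinite weights perform poorly on the same graph. Let $o$ be the middle agent and $A,B$ the two outer clusters. For any signed Laplacian on this graph, the zero-sum vectors $\mathbf 1_A-\mathbf 1_B$ and $\mathbf 1_{\{o\}}-\mathbf 1/n$ both have quadratic form $L_{oo}$. Their squared norms differ by a factor of $n$. Hence $L\succeq0$ forces a condition number of at least $n$, and the global optimum of $\mathcal P3$ is at least $(n^2-1)/(n^2+1)$.

## 5 Approximate Weight Design

We now seek an average degree that does not depend on $n$. We first construct averaging operators that almost commute. We combine them into a rectangular matrix $B$ with sparse columns and $B^\top B\approx\Pi$. Theorem 1 then lets us turn $B$ into a signed Laplacian.

### 5.1 Almost Commuting Averages

On a product of $D$ sets, averages over different coordinates commute, but the cells grow with the size of the space. The next lemma provides a substitute with bounded cells. Its ingredients come from [5,6,10], and we include a proof for completeness.

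**Lemma 5** ***(Averages with Bounded Cells).*** *Let $D\ge3$, let $p$ be a prime with $\lambda:=p^{-1/2}\le1/(2D)$, and put $K=p^{D^3}$. There are finite sets $\Gamma_1,\Gamma_2,\dots$ with*

$$|\Gamma_1|\le p^{D^2},\qquad|\Gamma_s|\le|\Gamma_{s+1}|\le p^{D^2}|\Gamma_s|,\qquad|\Gamma_s|\to\infty .$$

*Each $\Gamma_s$ carries partitions indexed by $S\subseteq[D]$, which become coarser as $S$ grows. Their averaging operators $E_S$, with $E_i:=E_{\{i\}}$, satisfy:*

1. *$E_\emptyset=I$ and $E_{[D]}=J$, and for $S\ne[D]$ all cells have at most $K$ elements;*
2. *$\|E_iE_j-E_jE_i\|\le2\lambda$;*
3. *$\|E_S-\prod_{i\in S}E_i\|\le4D^2\lambda$, with the product taken in increasing order.*

*Proof.* We work with $D\times D$ matrices over $\mathbb F_p[\tau]/(\tau^s)$, with indices modulo $D$. Let $e_{ij}(c)$ be the identity matrix with $c$ added in position $(i,j)$. Put

$$A_i=\{e_{i,i+1}(a+b\tau):a,b\in\mathbb F_p\}.$$

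Let $A_S$ be the group generated by the $A_i$ with $i\in S$. Set $\Gamma_s=A_{[D]}$, and partition it into the cosets $gA_S$.

Reduction modulo $\tau^s$ maps $\Gamma_{s+1}$ onto $\Gamma_s$ with a kernel of size at most $p^{D^2}$, and clearly $|\Gamma_1|\le p^{D^2}$. For distinct $i,j,k$, the commutator of $e_{ij}(c)$ and $e_{jk}(c')$ is $e_{ik}(cc')$. Hence $\Gamma_s$ contains every $e_{ij}(\tau^a)$ with $i\ne j$, and $|\Gamma_s|\to\infty$.

If $S\ne[D]$, relabel cyclically so that $D\notin S$. The elements of $A_S$ are then upper unitriangular, with entry $(i,j)$ of degree at most $j-i$. There are at most $K$ such matrices, which proves item 1.

For item 2, it suffices to show that, for $i\ne j$,

$$\|E_iE_j-E_{\{i,j\}}\|\le\lambda .\tag{2}$$

The group $A_{\{i,j\}}$ is abelian or embeds in a $3\times3$ unitriangular group, so its commutators are central. It acts on $\mathbb C^{\Gamma_s}$ by right translation, and $E_i$ is the mean of the elements of $A_i$.

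On each irreducible component, we have $xy=\chi(x,y)\,yx$ for $x\in A_i$ and $y\in A_j$, where the scalar $\chi$ is multiplicative in each argument. Thus $E_iyE_i=\chi(x,y)E_iyE_i$ for all $x\in A_i$. It follows that $E_iyE_i=0$ unless $y$ lies in the subgroup $\{y:\chi(\cdot,y)\equiv1\}$.

If this subgroup is all of $A_j$, then $E_iE_j=E_{\{i,j\}}$ on the component. Otherwise its index is at least $p$. In that case $\|E_iE_j\|^2=\|E_iE_jE_i\|\le1/p$, and $E_{\{i,j\}}=0$ on the component. This proves (2).

For item 3, put $h_i=I-E_i$. By (2), $E_i+E_j$ has norm at most $1+\lambda$ on the kernel of $E_{\{i,j\}}$. Hence the nonzero eigenvalues of $h_i+h_j$ are at least $1-\lambda$, which means

$$h_ih_j+h_jh_i\succeq-\lambda(h_i+h_j).$$

Summing over pairs, $R=\sum_{i\in S}h_i$ satisfies $R^2\succeq(1-D\lambda)R\succeq R/2$. The kernel of $R$ is the range of $E_S$.

Let $X=\prod_{i\in S}E_i$. For $i\in S$, moving $h_i$ to the right until it meets $E_i$ gives $\|h_iX\|\le2D\lambda$. Since $E_SX=E_S$,

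$$\|X-E_S\|=\|(I-E_S)X\|\le2\|RX\|\le4D^2\lambda.\qquad∎$$

### 5.2 A Factorization with Sparse Columns

We now approximate the global average $J$ by a signed combination of few local averages. Fix $r\ge2$, let $D=2^r-1$, and take a prime $p\in[2^{10D},2^{10D+1}]$. Then $\lambda\le2^{-5D}$ and $\log_2K=2^{O(r)}$.

**Lemma 6** ***(Sparse Approximate Factorization).*** *There is an integer $d=2^{r^2/4+O(r)}$ with the following property. For every $s$, there is a matrix $B$ with $|\Gamma_s|$ columns, at most $d$ nonzeros per column and at most $K$ nonzeros per row, such that*

$$B\mathbf 1=0,\qquad\|B^\top B-\Pi\|\le\eta:=9\cdot2^{-r(r-1)/2}.$$

*Proof.* Identify $[D]$ with the nonzero vectors of $\mathbb F_2^r$. For a subspace $T$, let $P_T=E_{[D]\setminus T}$. If $T\ne\{0\}$, its cells have at most $K$ elements.

Draw independent uniform linear functionals on $\mathbb F_2^r$, and let $T_c$ be the common kernel of the first $c$ of them. Then $T_0\supseteq\dots\supseteq T_{r-1}\ne\{0\}$. Define

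$$g(z)=\prod_{a=1}^{r-1}\frac{z-2^{-a}}{1-2^{-a}}=\sum_{c=0}^{r-1}g_cz^c,\qquad Q=\sum_{c=0}^{r-1}g_c\,\mathbb E\,P_{T_c}.$$

We have $g(1)=1$. Since $\prod_{a\ge1}(1-2^{-a})\ge1/4$, we also have

$$\sum_c|g_c|\le4e<11,\qquad|g(2^{-r})|\le4\cdot2^{-r(r-1)/2}.$$

**Step 1: $Q$ is close to $J$.** For $Y\subseteq[D]$, let $F_Y=G_1\cdots G_D$, where $G_i=I-E_i$ if $i\in Y$ and $G_i=E_i$ otherwise. Expanding products gives

$$\prod_{i\in[D]\setminus T}E_i=\sum_{Y\subseteq T\setminus\{0\}}F_Y,\qquad\sum_YF_Y^\top F_Y=I .$$

The second identity follows by summing over the choice of $G_1$, then over that of $G_2$, and so on.

By Lemma 5, $\|G_iF_Y-F_Y\|\le2D\lambda$ for each $i$, so $\|F_Y^\top F_Y-F_Y\|\le2D^2\lambda$. Therefore the sum of $F_Y$ over any family of sets $Y$ has norm at most $1+2^{D+1}D^2\lambda\le2$.

The probability that $Y\subseteq T_c$ is $2^{-c\operatorname{rank}Y}$. If every $P_T$ in $Q$ is replaced by the corresponding ordered product, $Q$ thus becomes

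$$\sum_Yg(2^{-\operatorname{rank}Y})F_Y=F_\emptyset+g(2^{-r})\sum_{\operatorname{rank}Y=r}F_Y .$$

By Lemma 5, this replacement changes $Q$ by at most $44D^2\lambda$, and $\|F_\emptyset-J\|\le4D^2\lambda$. Hence

$$\|Q-J\|\le8\cdot2^{-r(r-1)/2}+48D^2\lambda\le\eta ,$$

where we used $48D^22^{-5D}\le2^{-D}\le2^{-r(r-1)/2}$.

**Step 2: $I-Q$ has a sparse factor.** Since $P_{T_0}=I$ and $g(1)=1$, summation by parts gives

$$I-Q=\sum_{c=1}^{r-1}\beta_c\,\mathbb E\,(P_{T_{c-1}}-P_{T_c}),\qquad\beta_c=\sum_{j\ge c}g_j .$$

Let $\sigma_j$ be the $j$th elementary symmetric function of $2^{-1},\dots,2^{-(r-1)}$. Up to a positive factor, $\beta_c$ is a partial sum of $\sigma_0-\sigma_1+\sigma_2-\cdots$. As $\sigma_{j+1}\le\sigma_1\sigma_j\le\sigma_j$, we get $\beta_c\ge0$.

So $I-Q$ is a nonnegative combination of differences $P_{T'}-P_T$, where $T\neq\{0\}$ is a hyperplane of $T'$. There are at most $4\cdot2^{j(r-j)}$ subspaces of dimension $j$, and hence at most $4(r+1)2^{r^2/4+r}$ such pairs.

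Factor each difference by Lemma 2, scale the factor by the square root of its coefficient, and stack the results. This gives $B^\top B=I-Q$ and $B\mathbf 1=0$. Each pair contributes at most $\lceil\log_2K\rceil=2^{O(r)}$ nonzeros per column. ∎

The saving has a combinatorial source. The subspace lattice of $\mathbb F_2^r$ has about $2^{r^2/4}$ elements, while its Möbius function has modulus $2^{r(r-1)/2}$ [15].

### 5.3 Construction of the Laplacian

We assign a single agent to each row of $B$ and a large cluster of agents to each column.

**Theorem 2** ***(Approximate Design).*** *There is an absolute constant $C_0$ such that, for all $n\ge2$ and $\varepsilon\in(0,1)$,*

$$m_\pm(n,\varepsilon)\le n\,\varepsilon^{-1/2}\,2^{C_0\sqrt{\log_2(2/\varepsilon)}} .$$

*Proof.* Take the least $r\ge2$ with $\eta\le\varepsilon/5$. Then $r=O(\sqrt{\log_2(2/\varepsilon)})$ and $r^2/4\le\frac12\log_2(1/\varepsilon)+O(r)$. It therefore suffices to use $n(d+2^{O(r)})$ links.

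Put $k_0=\lceil100d^2K/\eta^2\rceil$ and $n_0=2k_0p^{D^2}$, so that $\log_2n_0=2^{O(r)}$. If $n<n_0$, Theorem 1 suffices. Otherwise, take the largest $s$ with $N:=|\Gamma_s|\le n/(2k_0)$. Then $n/N<n_0$.

Let $B$ be given by Lemma 6, with zero rows deleted. It has at most $dN\le n/2$ rows. Assign one agent, called a *hub*, to each row. Divide the other agents into $N$ clusters of sizes $k_j\in\{k,k+1\}$, where $k_0\le k\le n_0$. Put $v_j=\sqrt{k_j}$.

**Step 1: the spectrum.** Let $C=I-BB^\top$, so that $\|C\|\le1$, and consider

$$X_0=\begin{bmatrix}0&B^\top\\B&C\end{bmatrix}.$$

Each nonzero singular value $\sigma$ of $B$ contributes the block $\begin{bmatrix}0&\sigma\\\sigma&1-\sigma^2\end{bmatrix}$, whose eigenvalues are $1$ and $-\sigma^2$. The kernel of $B^\top$ contributes the eigenvalue $1$, and the kernel of $B$ contributes a simple eigenvalue $0$. So all eigenvalues of $X_0$ but one have modulus in $[1-\eta,1+\eta]$.

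**Step 2: the kernel.** We perturb $X_0$ so that it annihilates $(v,\mathbf 1)$. Each row of $C$ has at most $dK$ nonzeros, so $|(C\mathbf 1)_i|\le\sqrt{dK}$. Since $B\mathbf 1=0$ and $|v_j-\sqrt k|\le1$, we also have $|(Bv)_i|\le\sqrt{2K}$.

In each row $i$, choose one $j$ with $B_{ij}\ne0$ and set

$$Z_{ij}=-(Bv+C\mathbf 1)_i/v_j .$$

Set the other entries of $Z$ to zero. The columns of $Z$ have disjoint supports of size at most $d$, so $\|Z\|\le3d\sqrt{K/k}\le0.3\eta$.

Put $\tilde B=B+Z$ and $t_j=-(\tilde B^\top\mathbf 1)_j/v_j$. Then $|t_j|\le2\sqrt{d/k}\le0.2\eta$. The matrix

$$X=\begin{bmatrix}\operatorname{diag}(t)&\tilde B^\top\\\tilde B&C\end{bmatrix}$$

annihilates $(v,\mathbf 1)$ and satisfies $\|X-X_0\|\le\eta$. By Weyl's inequality, its zero eigenvalue is simple and the others have modulus in $[1-2\eta,1+2\eta]$. Their squares lie in $[1-\varepsilon,1+\varepsilon]$.

**Step 3: assembly.** Apply Lemma 1 to $X$, using the block $W(k_j,t_j)$ for cluster $j$ and treating each hub as a cluster of size one. The result is an $\varepsilon$-design. It has at most $n\log_2(n_0+1)$ links inside clusters and at most $dn$ links between clusters and hubs. Two hubs are linked only if their rows of $B$ share a column, which gives at most $Nd^2\le n$ further links. ∎

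## 6 Bounds on Performance

This section proves two lower bounds, both valid for every graph and every choice of signs.

### 6.1 Optimality of the Exact Design

The columns of a $0$-design have pairwise negative inner products, so any two of them have opposite signs in some row. We show that rows of high degree must account for nearly all of these sign differences.

**Theorem 3** ***(Logarithmic Lower Bound).*** *If $\ell:=-\log_2(\varepsilon+1/n)\ge4$, then*

$$m_\pm(n,\varepsilon)\ge n(\ell-4\log_2\ell-5).$$

*Proof.* Let $L$ be an $\varepsilon$-design with $m$ links. We may assume that $m\le n\ell$ and that the claimed bound is positive. Call an agent *heavy* if its degree exceeds $\ell^2$, and let $U$ be the set of the other agents. Then $|U|\ge n(1-2/\ell)\ge n/2$. For $j\in U$, let $d_j$ be its number of heavy neighbors, so that $m\ge\sum_{j\in U}d_j$.

Give each heavy agent $h$ an independent uniform sign $\xi_h$. Let $S$ consist of those $j\in U$ for which $L_{hj}$ has sign $\xi_h$ at every heavy neighbor $h$. Then

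$$\mathbb E|S|=\sum_{j\in U}2^{-d_j}.$$

In the graph induced on $U$, each agent has at most $\ell^4$ others within distance two. A greedy choice gives $S'\subseteq S$ with $|S'|\ge|S|/(2\ell^4)$ and no two elements within that distance.

For distinct $i,j\in S'$, only heavy agents contribute to $(L^2)_{ij}=\sum_hL_{hi}L_{hj}$, and each contribution is nonnegative. Therefore

$$|S'|\Bigl(1-\frac1n-\varepsilon\Bigr)\le\mathbf 1_{S'}^\top L^2\mathbf 1_{S'}\le|S'|\Bigl(1-\frac{|S'|}n+\varepsilon\Bigr).$$

This gives $|S'|\le2n2^{-\ell}$, and hence $|S|\le4\ell^4n2^{-\ell}$ for every choice of signs. By Jensen's inequality, the mean of $d_j$ over $U$ is at least $\ell-4\log_2\ell-3$. Multiplying by $|U|\ge n(1-2/\ell)$ proves the claim. ∎

Combining Theorems 1 and 3 gives the first two rows of the table.

**Corollary 1** ***(Sharp Link Count).*** *For $n\ge32$ and $0\le\varepsilon\le1/n$,*

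$$n(\log_2n-4\log_2\log_2n-6)\le m_\pm(n,\varepsilon)\le n\log_2n .$$

*For every fixed $a>0$, we have $m_\pm(n,n^{-a})=\Theta(n\log n)$, with constants depending on $a$.*

### 6.2 Large Networks

Theorem 3 might suggest that $O(n\log(1/\varepsilon))$ links always suffice. The next result rules this out.

**Theorem 4** ***(Superlogarithmic Lower Bound).*** *There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\ln n\ge\ln^3(1/\varepsilon)$,*

$$m_\pm(n,\varepsilon)\ge c\,n\,\frac{\ln^2(1/\varepsilon)}{(\ln\ln(1/\varepsilon))^4}.$$

*Proof.* Suppose that an $\varepsilon$-design $L$ with $m$ links violates the bound. It has at most $dn$ nonzero entries, where $d=1+\lceil2m/n\rceil$. Each of its rows has squared norm at most $2$. Put

$$k=100d,\qquad b=\lceil\sqrt k\ln(2k)\rceil\le k,\qquad w=4(2k)^b,\qquad\Lambda=300dw .$$

Then $\ln w=O(\sqrt d\ln^2d)$. For sufficiently small $c$ and $\varepsilon_0$, we have $\varepsilon w\le0.01$, $\ln\Lambda\le2\ln(1/\varepsilon)$ and $k\le\frac12\ln^2(1/\varepsilon)$. In particular, $\Lambda^k\le n$.

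**Step 1: a polynomial.** With $\mathcal T_b$ the Chebyshev polynomial of degree $b$, let

$$\varphi(x)=1-\mathcal T_b\Bigl(\frac{k+1-2x}{k-1}\Bigr)\Big/\mathcal T_b\Bigl(\frac{k+1}{k-1}\Bigr).$$

The denominator is at least $\frac12e^{2b/\sqrt k}\ge k$; see, e.g., [13]. Thus $\varphi(0)=0$ and $|\varphi-1|\le1/k$ on $[1,k]$.

Write $\varphi(x)=\sum_{a=1}^b\varphi_a\binom xa$. Each $\varphi_a$ is an $a$th finite difference of values in $[0,2]$. Hence $|\varphi_a|\le2^{a+1}$, and

$$\sum_{a=1}^b|\varphi_a|\binom ka\le w.\tag{3}$$

**Step 2: a gap in the row sizes.** The *size* of a row is its number of nonzeros. Among the $k$ intervals $(\Lambda^j,\Lambda^{j+1}]$ with $0\le j<k$, choose one, say $(s,s\Lambda]$, such that the rows with size in it have at most $n/100$ nonzeros in total. Call a row *short* if its size is at most $s$, and *long* if its size exceeds $s\Lambda$.

Let $U$ be the set of columns that have at most $k$ nonzeros, all of them in short or long rows. Then $|U|\ge0.98n$. Write the $U\times U$ block of $L^2=L^\top L$ as $A+A'$, where $A\succeq0$ comes from the short rows and $A'\succeq0$ from the long rows. Since $L\mathbf 1=0$,

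$$\mathbf 1^\top A\mathbf 1\le\|L\mathbf 1_U\|^2=\|L\mathbf 1_{U^c}\|^2\le0.04n .\tag{4}$$

Also $A=I+E-Z$, where $\|E\|\le\varepsilon$ and $Z=\mathbf 1\mathbf 1^\top/n+A'\succeq0$. There are at most $dn/(s\Lambda)$ long rows, and $s\Lambda\le n$, so

$$\operatorname{tr}Z\le1+\frac{2dn}{s\Lambda}\le\frac n{100sw}.\tag{5}$$

**Step 3: a test matrix.** For $i,j\in U$, let $\mu_{ij}\le k$ count the short rows that are nonzero in both columns. Put $M_{ij}=\varphi(\mu_{ij})$.

If $A_{ij}\ne0$, then $\mu_{ij}\ge1$ and $|M_{ij}-1|\le1/k$. The Cauchy–Schwarz inequality, applied to each row of $L$, gives $\sum_{i,j}|A_{ij}|\le2dn$. With (4), we obtain

$$\langle A,M\rangle\le0.04n+2dn/k=0.06n.\tag{6}$$

For a set $\mathcal R$ of short rows with $1\le|\mathcal R|\le b$, let $u_{\mathcal R}$ be the indicator of the columns of $U$ in which all these rows are nonzero. Then

$$M=\sum_{\mathcal R}\varphi_{|\mathcal R|}\,u_{\mathcal R}u_{\mathcal R}^\top .$$

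Each $u_{\mathcal R}$ has at most $s$ nonzeros and $Z\succeq0$, so

$$|u_{\mathcal R}^\top(E-Z)u_{\mathcal R}|\le\sum_{i\in\operatorname{supp}u_{\mathcal R}}(\varepsilon+sZ_{ii}).$$

A column lies in at most $\binom ka$ of these supports with $|\mathcal R|=a$. By (3) and (5),

$$\langle A,M\rangle\ge\operatorname{tr}M-w(\varepsilon n+s\operatorname{tr}Z)\ge\operatorname{tr}M-0.02n .$$

Finally, $A_{ii}\le2$, and $M_{ii}\ge0.99$ whenever $A_{ii}\ne0$. Hence $M_{ii}\ge0.49A_{ii}$ for all $i$. Since $\operatorname{tr}A\ge(1-\varepsilon)|U|-\operatorname{tr}Z\ge0.96n$, we get $\langle A,M\rangle\ge0.45n$. This contradicts (6). ∎

## 7 Discussion

The savings concern the total number of links, and they require uneven degrees. If an $\varepsilon$-design has maximum degree $d_{\max}$, then each row of $I-L^2$ has at most $d_{\max}^2+1$ nonzeros. The argument of Lemma 4 gives

$$d_{\max}^2+1\ge(\varepsilon^2+1/n)^{-1}.$$

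Regular graphs therefore need degree of order $\min\{\sqrt n,1/\varepsilon\}$, and cannot match Theorem 1 or Theorem 2 asymptotically.

The design of Theorem 1 is simple to compute and already saves a link at $n=3$. Theorem 2 is an asymptotic result with very large constants, and we do not propose it as a practical design.

The lower bounds rely on the structure of DANA, in which one symmetric matrix is applied twice. If two different matrices are allowed, a star computes an exact average by collecting and then broadcasting. We make no claim about box constraints or about designs that exploit different Hessian bounds at different agents.

## 8 Conclusion and Future Work

Under uniform Hessian bounds and with a freely chosen graph, most of the links that the original weight design needs at small tolerances are due to its semidefiniteness constraint. Removing that constraint lowers the cost of all-to-all performance from $n(n-1)/2$ links to $(1+o(1))n\log_2n$, and no choice of signs or topology improves the leading term. For a fixed tolerance, it lowers the exponent of $1/\varepsilon$ from $2$ to at most $1/2$.

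The main open question is whether an average degree polylogarithmic in $1/\varepsilon$ suffices for all $n$. It also remains to decide whether the term $n\log\log n$ in Corollary 1 can be replaced by $O(n)$.
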